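# Minimax Estimation under Wasserstein Contamination in General Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Wasserstein contamination, an adversary may move every observation, subject to a budget on the average cost. Optimal rates have so far been found one model at a time. We give a finite-sample theory for arbitrary models on Polish spaces, for every order $r\ge1$, and for both independent and joint (coordinated) contaminations.

The role of the Hellinger distance in the theory of Le Cam and Birgé is taken over by an infimal convolution of the Hellinger and Wasserstein distances. For $r=2$, it is equivalent to the *Hellinger–Kantorovich metric*. This distance characterizes robust testing. Its local entropy gives upper and lower bounds on the minimax risk in every model, and a two-parameter modulus of continuity gives the rate for general metric losses. All constants in these results depend only on $r$.

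We use the theory to solve two problems. For Gaussian linear regression with contaminated features and outcomes, we find the minimax prediction rate however poorly the features are conditioned. For estimating a convex support, we find a rate with *three* regimes. In the middle one, the risk is polynomially larger than both the clean risk and the risk with infinitely many contaminated observations.

## 1 Introduction

Suppose that $Z_1,\dots,Z_n$ are drawn from a law $\mu$ in a model $\mathcal P$, and that an adversary displaces them before the analyst sees them. If the $r$-th power of the displacement is at most $\varepsilon^r$ on average, we speak of Wasserstein-$r$ contamination. This describes errors such as drift or rounding, which touch all of the data and are not captured by outlier models.

Chao and Dobriban [7] studied location estimation, linear regression and pointwise density estimation in this setting. They distinguished independent contamination (IC) from joint contamination (JC). Their matching rates, like those of Liu and Loh [19], have the form
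$$
\text{minimax rate}\ \asymp\ \text{clean rate}\ \vee\ \text{population modulus of continuity at }\varepsilon. \tag{1}
$$
In [7] these rates are attained by classical estimators. That paper closes by asking how far this extends, in particular to regression with poorly conditioned features, and when new methods are needed.

For clean data, one does not have to treat models separately. The Hellinger distance determines which pairs of laws can be told apart, and entropy in this distance yields estimation rates [17, 2, 28]. Chen, Gao and Ren [8] built a counterpart for Huber contamination. What is the counterpart for Wasserstein contamination? Does it always lead to (1)?

We answer the first question, and the answer to the second is no. The adversary need not transport one law all the way to another. It can use transport to remove the part of their difference that is easy to detect, and let sampling noise hide the rest. The relevant distance measures the cheapest such combination.

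**Table 1.** Summary of results. The constants and the conditions under which the bounds match are given in the theorems.

| Problem | Contamination | Governing quantity or rate |
|---|---|---|
| Testing any two laws | IC, JC | The distance $\Delta_\sigma$ in (5) |
| Any model, any metric loss | IC, JC | The joint modulus $\omega(\varepsilon,h)$ in (7) |
| Any model, loss $\Delta_\sigma$ | IC, JC | The entropy equation $D_\sigma(h)\asymp nh^2$ |
| Regression, feature eigenvalues $s_j^2$ | IC, JC | $\min_k\big(\sqrt{k/n}+s_{k+1}\big)+\max_j\min(s_j,\varepsilon/s_j)$ |
| Convex support in $\mathbb R^p$ | IC, JC | $n^{-\frac2{p+1}}\vee(\varepsilon^r/n)^{\frac2{2r+p+3}}\vee\varepsilon^{\frac{2r}{2r+1}}$ |

Our contributions are as follows.

1. We construct a test between any two laws that withstands JC and is optimal up to constants even under IC (Theorem 2.1, Corollary 2.2). This also gives a version of Kakutani's dichotomy for perturbed sequences (Corollary 2.3).
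2. For any model and metric loss, we bound the minimax error on both sides by a modulus $\omega(\varepsilon,h)$ (Theorem 3.2). The classical Hellinger and Wasserstein moduli are its restrictions to the two axes.
3. We show that Le Cam's entropy equation, written in the new distance, gives upper and lower bounds with no convexity, smoothness or likelihood ratio assumptions (Theorem 3.3).
4. We find the minimax prediction rate for Gaussian regression with any spectrum (Theorem 4.1). Poor conditioning raises the cost of contamination from $\varepsilon$ to at most $\sqrt\varepsilon$.
5. We find the minimax rate for convex support estimation (Theorem 5.1). Here (1) fails by a power of $n$.

### 1.1 Notations

The observation space $(\mathcal Z,\rho)$ is a complete separable metric space. We fix $r\in[1,\infty)$ and write $W$ for the Wasserstein-$r$ distance, which may be infinite. The constant $C$ and the constants in $\lesssim$ and $\asymp$ depend only on $r$, except in Section 5, where they also depend on the dimension.

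We write $\alpha(f)=\int f\,d\alpha$ and $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$. Recall that $H^2/2\le\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}\le\chi^2$ [24]. We also use the bound [4, Lemma 5]
$$
\mathrm{KL}(\alpha\|\beta)\le\big(2+\log\|d\alpha/d\beta\|_\infty\big)H^2(\alpha,\beta). \tag{2}
$$
For bounded $f$ and $H=H(\alpha,\beta)$, the Cauchy–Schwarz and triangle inequalities give
$$
|\alpha(f)-\beta(f)|\le2H\beta(f^2)^{1/2}+\|f\|_\infty H^2,\qquad
\alpha(f^2)^{1/2}\le\beta(f^2)^{1/2}+\|f\|_\infty H. \tag{3}
$$
Finally, if $V_1,\dots,V_n\in[0,1]$ are i.i.d. with mean at most $v$, then $\mathbb Ee^{V_i}\le e^{2v}$, and so
$$
\mathbb P(\bar V>2v+x/n)\le e^{-x}. \tag{4}
$$

### 1.2 Contamination Models

We use the two models of [7]. The clean sample is $Z\sim\mu^n$, the observed sample is $Z'$, and $\varepsilon>0$.

1. **Independent contamination (IC):** $Z'\sim\nu^n$ for some $\nu$ with $W(\mu,\nu)\le\varepsilon$.
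2. **Joint contamination (JC):** $Z'$ can be coupled with $Z$ so that $\mathbb E\frac1n\sum_i\rho(Z_i,Z_i')^r\le\varepsilon^r$.

Every IC is a JC. In Theorem 3.3 we also allow an *outlier rate* $\eta$. Under IC, this means that $\nu$ may be changed further by $\eta$ in total variation. Under JC, it means that at most $\eta n$ points, in expectation, may then be replaced arbitrarily. Elsewhere $\eta=0$.

### 1.3 Minimax Estimators and Risk

Let $\theta$ map $\mathcal P$ into a metric space $(\Theta,\ell)$. The minimax risks $\mathcal M_I(\varepsilon)$ and $\mathcal M_J(\varepsilon)$ are defined as $\inf_{\hat\theta}\sup\mathbb E\,\ell(\hat\theta(Z'),\theta(\mu))$. The supremum is over $\mu\in\mathcal P$ and over IC or JC, respectively.

The minimax quantiles $\mathcal Q_I(\varepsilon,\delta)$ and $\mathcal Q_J(\varepsilon,\delta)$ are the infima of the $t$ for which some estimator has $\sup\mathbb P(\ell(\hat\theta(Z'),\theta(\mu))>t)\le\delta$. We prove upper bounds under JC and lower bounds under IC.

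### 1.4 Related Work

Zhu, Jiao and Steinhardt [29] analyze projection estimators under Wasserstein-1 contamination through the population modulus. Liu and Loh [19] prove a general lower bound in terms of that modulus, and match it in several Gaussian models. Nietert, Goldfeld and Shafiee [21] combine Wasserstein perturbations with outliers. They use that these two operations commute, and Lemma 2.4 below is an approximate analogue for the Hellinger distance. Nietert and Kuhn [22] study the excess risk of linear regression over Wasserstein balls.

Robust testing goes back to Huber [13]. Tests for Wasserstein neighborhoods are constructed in [27], and error exponents on finite alphabets are studied in [1]. Vallinayagam, Pensia and Jog [25] compare adaptive and oblivious outliers in simple testing. Blanc and Valiant [5] give a general equivalence of such adversaries on finite domains, at a polynomial cost in the sample size. Under IC, the Le Cam–Birgé tests between convex sets [2] already apply to Wasserstein balls. They do not cover JC, where the observations are dependent and chosen with knowledge of the whole sample.

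The Hellinger–Kantorovich metric was introduced in [18, 9, 16], and its structure as an infimal convolution is studied in [10]. The work closest to ours in spirit is that of Jaffe, Yang, García Trillos and Sen [14]. They show that this geometry governs the tradeoff between variance and infinitesimal sensitivity for unbiased estimators in parametric models. Our results concern finite adversarial perturbations, all estimators, and arbitrary models.

The tournament that turns our tests into an estimator is Birgé's [3]. The use of moduli of continuity follows Donoho and Liu [11].

## 2 Hypothesis Testing

Fix a length scale $\sigma>0$, and define
$$
c(x,y)=\min\{\rho(x,y)/\sigma,1\}^r,\qquad \bar c(z,z')=\frac1n\sum_{i=1}^nc(z_i,z_i').
$$
Let $T(\alpha,\beta)$ be the optimal transport cost for $c$. Each of $c$, $\bar c$ and $T$ is the $r$-th power of a metric, so it satisfies the triangle inequality up to the factor $2^r$. Our basic object is the squared distance
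$$
\Delta_\sigma(\mu,\nu)=\inf_{\alpha,\beta}\big\{H^2(\mu,\alpha)+T(\alpha,\beta)+H^2(\beta,\nu)\big\}, \tag{5}
$$
where $\alpha,\beta$ range over probability laws. It is symmetric and at most one, and for every law $\lambda$,
$$
\Delta_\sigma(\mu,\nu)\le\big(W(\mu,\lambda)/\sigma\big)^r+H^2(\lambda,\nu). \tag{6}
$$
For $r=2$, it is within absolute constants of the squared Hellinger–Kantorovich distance for the ground metric $\rho/\sigma$; see Appendix A.1.

Throughout, $a=2^{-r-12}$.

**Theorem 2.1 (Tests robust to joint contamination).** *Let $\Delta=\Delta_\sigma(\mu,\nu)>0$. There is a Lipschitz function $\varphi$ such that the test selecting $\mu$ when $\sum_i\varphi(z_i)>0$, and $\nu$ otherwise, has the following property.*

*If $Z\sim\lambda^n$ and $H^2(\lambda,\mu)\le a\Delta$, then with probability at least $1-e^{-an\Delta}$ the test selects $\mu$ on every $z\in\mathcal Z^n$ with $\bar c(Z,z)\le a\Delta$. The same holds with $\nu$ in place of $\mu$.*

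To see that this is optimal, let $n_I(\varepsilon)$ and $n_J(\varepsilon)$ be the least sample sizes at which $\mu$ can be tested against $\nu$ with both errors at most $1/10$. Define
$$
h_\varepsilon=\inf\{H(\lambda,\nu):W(\mu,\lambda)\le\varepsilon\}.
$$

**Corollary 2.2 (Sample complexity).** *For all $\mu$, $\nu$ and $\varepsilon$,*
$$
\frac1{4h_\varepsilon^2}\le n_I(\varepsilon)\le n_J(\varepsilon)\le\frac C{h_{C\varepsilon}^2}.
$$

For infinite sequences, the constants disappear and the criterion is exact. The next result, proved in Appendix A.2, parallels Kakutani's theorem [15].

**Corollary 2.3 (Dichotomy).** *Let $\mu_i,\nu_i$, $i\ge1$, be laws on $\mathcal Z$.*

*(A) If $\sum_i\Delta_1(\mu_i,\nu_i)<\infty$, then $X\sim\bigotimes_i\mu_i$ and $Y\sim\bigotimes_i\nu_i$ can be coupled so that $\sum_i\rho(X_i,Y_i)^r<\infty$ almost surely.*

*(B) Otherwise there is a test that, for almost every $Z$ under either product law, is correct on all sequences $z$ with $\sum_i\rho(Z_i,z_i)^r<\infty$.*

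### 2.1 Exchanging Reweighting and Transport

Definition (5) allows reweighting before transport, whereas the adversary can only transport the true law. The first lemma shows that the order hardly matters.

**Lemma 2.4.** *(A) If $\Delta_\sigma(\mu,\nu)<t$, there is a law $\lambda$ with $W(\mu,\lambda)^r\le2\sigma^rt$ and $H^2(\lambda,\nu)\le12t$.*

*(B) For all laws, $\Delta_\sigma(\mu_1,\mu_2)\lesssim\Delta_\sigma(\mu,\mu_1)+\Delta_\sigma(\mu,\mu_2)$.*

*Proof.* Choose $\alpha,\beta$ for which the sum in (5) is below $t$. Let $Q(x,dy)$ be the Markov kernel of an optimal coupling from $\alpha$ to $\beta$, defined for all $x$. Set $k(x)=\int c(x,y)Q(x,dy)\in[0,1]$.

We apply this kernel to $\mu$. By (3) with $f=\sqrt k$,
$$
\mu(k)\le2\alpha(k)+2H^2(\mu,\alpha)\le2t.
$$
By data processing, $H(\mu Q,\beta)\le H(\mu,\alpha)$. Hence $H(\mu Q,\nu)\le\sqrt{2t}$.

Now cancel every move longer than $\sigma$, and call the resulting law $\lambda$. Then $W(\mu,\lambda)^r\le\sigma^r\mu(k)\le2\sigma^rt$. The cancelled moves have probability at most $\mu(k)$, so $H^2(\lambda,\mu Q)\le4t$. Since $(2+\sqrt2)^2\le12$, this proves (A).

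For (B), take $t_j>\Delta_\sigma(\mu,\mu_j)$. By (A), there are $\lambda_j$ with $T(\mu,\lambda_j)\le2t_j$ and $H^2(\lambda_j,\mu_j)\le12t_j$. Then $T(\lambda_1,\lambda_2)\lesssim t_1+t_2$, and we use $(\alpha,\beta)=(\lambda_1,\lambda_2)$ in (5). ∎

### 2.2 Construction of the Test

The test comes from Kantorovich potentials whose variances are as small as the gap between their means.

**Lemma 2.5.** *Let $\Delta=\Delta_\sigma(\mu,\nu)>0$. There are Borel functions $f,g$ with $|f|,|g|\le2$ and $f(x)-g(y)\le c(x,y)$ for all $x,y$, such that*
$$
\mu(f)=\Delta/4,\qquad\nu(g)=-\Delta/4,\qquad\mu(f^2)\le3\Delta,\qquad\nu(g^2)\le3\Delta.
$$

*Proof.* Let $\mathcal F$ be the convex set of Borel pairs $(f,g)$ with $f(x)-g(y)\le c(x,y)$ and with oscillations at most one. Kantorovich duality [26, Theorem 5.10] gives
$$
T(\alpha,\beta)=\sup_{\mathcal F}\{\alpha(f)-\beta(g)\}.
$$
The restriction on oscillations loses nothing, because $c$-transforms satisfy it when $0\le c\le1$.

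Let $\mathcal U$ be the set of $(u,v)\in L^2(\mu)\times L^2(\nu)$ with $0\le u,v\le2$ and $\mu(u)=\nu(v)=1$. It is convex and weakly compact. Consider
$$
L(u,v;f,g)=\mu(uf)-\nu(vg)+\mu\big((u-1)^2\big)+\nu\big((v-1)^2\big).
$$
Since $\chi^2\ge H^2$, we have $\sup_{\mathcal F}L\ge\Delta$ for every $(u,v)\in\mathcal U$. The function $L$ is convex and weakly lower semicontinuous in $(u,v)$. It is affine and continuous in $(f,g)$ for the supremum norm. By Sion's minimax theorem [23], some $(f,g)\in\mathcal F$ has $\min_{\mathcal U}L\ge\Delta/2$.

Take $u=1-(f-\mu(f))/2$ and $v=1+(g-\nu(g))/2$. With $G=\mu(f)-\nu(g)$, this yields
$$
G-\tfrac14(\operatorname{Var}_\mu f+\operatorname{Var}_\nu g)\ge\Delta/2.
$$
Multiply $f$ and $g$ by $t=\Delta/(2G)\le1$. The new pair is in $\mathcal F$, and its means differ by $\Delta/2$. Its variances sum to at most $4t^2G\le2\Delta$. Subtract a common constant so that the means are $\pm\Delta/4$. The remaining claims follow from $\Delta\le1$. ∎

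*Proof of Theorem 2.1.* Define $\varphi(z)=\sup_x\{f(x)-2^rc(x,z)\}$, a supremum of uniformly Lipschitz functions. Since $f(x)\le g(y)+2^rc(x,z)+2^rc(y,z)$, we have for all $x,y,z$
$$
f(x)-2^rc(x,z)\le\varphi(z)\le g(y)+2^rc(y,z).
$$
Suppose that $H^2(\lambda,\mu)\le a\Delta$. By (3),
$$
\lambda(f)\ge(1/4-2\sqrt{3a}-2a)\Delta\ge\Delta/8,\qquad\lambda(f^2)\le4\Delta.
$$
Bernstein's inequality gives
$$
\mathbb P\Big(\frac1n\sum_if(Z_i)\le\frac\Delta{16}\Big)\le\exp\Big(-\frac{n\Delta^2/256}{8\Delta+\Delta/6}\Big)\le e^{-an\Delta}.
$$
Off this event, every $z$ with $\bar c(Z,z)\le a\Delta$ satisfies $\frac1n\sum_i\varphi(z_i)>\Delta/16-2^ra\Delta>0$. The argument for $\nu$ uses $g$ and the upper bound on $\varphi$. ∎

*Proof of Corollary 2.2.* We use Le Cam's two-point bound [24]: if $H(\lambda,\nu)\le h\le1$, then every test between $\lambda^n$ and $\nu^n$ has an error probability of at least
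$$
\tfrac14(1-h^2/2)^{2n}\ge\tfrac14e^{-2nh^2}.
$$
For $h^2=1/(4n)$ this exceeds $1/10$, which proves the lower bound.

For the upper bound, let $h=h_{C_0\varepsilon}$ with $C_0^r=40/a$, and assume $h>0$. Set $\sigma^r=240\varepsilon^r/(ah^2)$. If $\Delta_\sigma(\mu,\nu)<h^2/12$, Lemma 2.4 would give $\lambda$ with $W(\mu,\lambda)\le C_0\varepsilon$ and $H(\lambda,\nu)<h$, a contradiction. Hence $\Delta\ge h^2/12$.

Under JC, $\mathbb E\bar c(Z,Z')\le(\varepsilon/\sigma)^r\le a\Delta/20$. By Markov's inequality and Theorem 2.1, each error is at most $1/20+e^{-an\Delta}$. This is at most $1/10$ once $n\ge36/(ah^2)$. ∎

## 3 Estimation in General Models

We now let $\mathcal P$ be any set of laws. Define the *joint modulus of continuity*
$$
\omega(\varepsilon,h)=\sup\big\{\ell(\theta(\mu),\theta(\nu)):\ \mu,\nu\in\mathcal P,\ W(\mu,\lambda)\le\varepsilon\text{ and }H(\lambda,\nu)\le h\text{ for some }\lambda\big\}. \tag{7}
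$$
Then $\omega(0,h)$ is the Hellinger modulus of [11], and $\omega(\varepsilon,0)$ is the population modulus of [29, 19]. The intermediate law $\lambda$ need not belong to $\mathcal P$. This is why $\omega(\varepsilon,h)$ can be much larger than $\omega(\varepsilon,0)+\omega(0,h)$.

The size of the model enters through the following condition.

**Condition 3.1 (Nets).** A finite set $S$ of laws is *$(\sigma,h)$-sparse* if
$$
\log\#\{s'\in S:\Delta_\sigma(s,s')\le u\}\le anu/4\qquad\text{for all }s\in S,\ u\ge h^2.
$$
It is a *$(\sigma,h)$-net* of $\mathcal P$ if, in addition, $S\subset\mathcal P$ and $\Delta_\sigma(\mu,S):=\min_{s\in S}\Delta_\sigma(\mu,s)\le h^2$ for all $\mu\in\mathcal P$.

**Theorem 3.2 (General losses).** *Let $n^{-1/2}\le h\le1$, and suppose that $\mathcal P$ has a $(\sigma,h)$-net for $\sigma=\varepsilon h^{-2/r}$. Then*
$$
\tfrac12\,\omega(\varepsilon,h)\le\mathcal Q_I\big(\varepsilon,e^{-4nh^2}\big)\le\omega(C\varepsilon,Ch),
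$$
$$
\tfrac12\,\omega\Big(\varepsilon,\frac1{2\sqrt n}\Big)\le\mathcal Q_I\big(\varepsilon,\tfrac1{10}\big)\le\mathcal Q_J\big(\varepsilon,\tfrac1{10}\big)\le\omega(C\varepsilon,Ch).
$$
*A single estimator of $\mu$ attains the upper bounds for all $\theta$ and $\ell$.*

Since $\Delta_\sigma\le H^2$, a Hellinger $h$-cover by at most $e^{anh^2/4}$ members of $\mathcal P$ is a net for every $\sigma$. So $h$ can always be taken to be the classical entropy rate of the *clean* model. The much larger entropy of the contaminated laws plays no role.

For example, consider any $k$-parameter model, regular or not, with Hellinger covering numbers of order $t^{-k}$ at radius $t$. One may then take $h$ of order $\sqrt{k\log n/n}$, so the second display is tight up to a logarithm in the sample size. The logarithm disappears when the local entropy defined next is bounded.

Let $D_\sigma(h)$ be the supremum of $\log M$ over all $\mu_0,\mu_1,\dots,\mu_M\in\mathcal P$ such that
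$$
\Delta_\sigma(\mu_j,\mu_0)\le4h^2\quad(1\le j\le M),\qquad\Delta_\sigma(\mu_i,\mu_j)>h^2\quad(1\le i<j\le M).
$$
The *critical radius* is $h_\sigma(m)=\sup\{h>0:D_\sigma(h)>mh^2\}$, with $\sup\emptyset=0$. Let $\mathcal M_I^\sigma$ and $\mathcal M_J^\sigma$ be the minimax risks for the loss $\Delta_\sigma(\hat\mu,\mu)$, with budget $\varepsilon$ and outlier rate $\eta$.

**Theorem 3.3 (Le Cam's equation under contamination).** *The following hold for every model $\mathcal P$ and every $\sigma>0$.*

*(A) The model has a $(\sigma,h)$-net for each $h>h_\sigma(an/8)$, and*
$$
\mathcal M_J^\sigma\lesssim h_\sigma(an/8)^2+1/n+(\varepsilon/\sigma)^r+\eta.
$$

*(B) Suppose that all laws in $\mathcal P$ are carried by a fixed union of $N$ balls of radius $\varepsilon/2$. Let $h_*=h_\sigma(Cn\log(2nN))$. If $(\varepsilon/\sigma)^r\ge Ch_*^2$, then $\mathcal M_I^\sigma\gtrsim h_*^2$, even for $\eta=0$.*

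*(C) Let $h_*=h_\sigma(Cn)$. If $(\varepsilon/\sigma)^r\ge Ch_*^2$ and $\eta\ge Ch_*^2$, then $\mathcal M_I^\sigma\gtrsim h_*^2$.*

Thus, when the scale of the loss is matched to the budget through $(\varepsilon/\sigma)^r\asymp h^2$, the risk is given by the solution of $D_\sigma(h)\asymp nh^2$. The two bounds differ by a constant factor in the sample size if about $D_\sigma(h)$ outliers are allowed, and by a logarithmic factor otherwise. The dependence on $N$ in (B) cannot be removed: $N$ point masses that are sufficiently far apart have local entropy $\log N$, yet one observation identifies them with high probability.

### 3.1 Upper Bounds

All of our upper bounds come from one inequality. It does not assume that $\mu\in\mathcal P$, and it depends on the cost that the adversary actually spends.

**Theorem 3.4 (Oracle inequality).** *Let $h>0$ and let $S$ be $(\sigma,h)$-sparse. There is an estimator $\hat s$ with values in $S$ with the following property. For every $\mu$, every $Z'$ coupled with $Z\sim\mu^n$, and every $x>0$, with probability at least $1-3e^{-x}$,*
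$$
\Delta_\sigma(\hat s(Z'),\mu)\lesssim\Delta_\sigma(\mu,S)+h^2+x/n+\bar c(Z,Z').
$$
*In particular, under JC,*
$$
\mathbb E\Delta_\sigma(\hat s,\mu)\lesssim\Delta_\sigma(\mu,S)+h^2+1/n+(\varepsilon/\sigma)^r+\eta. \tag{8}
$$

*Proof.* **The estimator.** For each unordered pair in $S$, run the test of Theorem 2.1 on $Z'$, deciding arbitrarily if the distance is zero. Let $R(s)$ be the largest $\Delta_\sigma(s,s')$ over the $s'$ that beat $s$, and zero if there are none. Let $\hat s$ minimize $R$. Since one of any two distinct points beats the other,
$$
\Delta_\sigma(\hat s,s_0)\le\max\{R(\hat s),R(s_0)\}=R(s_0)\qquad\text{for every }s_0\in S.
$$

**An auxiliary sample.** Let $s_0$ be closest to $\mu$, and put $t=\Delta_\sigma(\mu,S)+h^2$. Lemma 2.4 gives $\lambda$ with $T(\mu,\lambda)\le2t$ and $H^2(\lambda,s_0)\le12t$. Pass each $Z_i$ independently through an optimal kernel from $\mu$ to $\lambda$, obtaining $\tilde Z\sim\lambda^n$. By (4), with probability at least $1-e^{-x}$,
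$$
\bar c(\tilde Z,Z')\le2^r\big\{4t+x/n+\bar c(Z,Z')\big\}.
$$
We may therefore view $Z'$ as a perturbation of $\tilde Z$.

**The union bound.** We may assume $x\ge\log2$. Let $u=12t/a+2x/(an)$, so that $u\ge h^2$. Theorem 2.1 applies to $\tilde Z$ for every pair $(s_0,s')$ with $\Delta_\sigma(s_0,s')\ge u$. Group these $s'$ by the shells $2^ju\le\Delta_\sigma(s_0,s')<2^{j+1}u$. By sparsity, the exceptional events have total probability at most
$$
\sum_{j\ge0}\exp\big(an2^ju/2-an2^ju\big)\le\sum_{j\ge0}e^{-2^jx}\le2e^{-x}.
$$
Outside them, $s'$ can beat $s_0$ only if $\Delta_\sigma(s_0,s')<u$ or $a\Delta_\sigma(s_0,s')<\bar c(\tilde Z,Z')$. Thus $R(s_0)\le u+\bar c(\tilde Z,Z')/a$, and Lemma 2.4(B) gives the first claim. Integrating the tail and using $\mathbb E\bar c(Z,Z')\le(\varepsilon/\sigma)^r+\eta$ gives (8). ∎

*Proof of the upper bounds in Theorem 3.2.* Here $(\varepsilon/\sigma)^r=h^2$ and $nh^2\ge1$.

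Under JC, take $x=\log60$. Markov's inequality gives $\bar c(Z,Z')\le20h^2$ with probability at least $19/20$.

Under IC, take $x=4nh^2+\log4$, and couple the pairs $(Z_i,Z_i')$ independently and optimally. Then (4) gives $\bar c(Z,Z')\lesssim h^2$ with probability at least $1-e^{-x}$.

In both cases, $\Delta_\sigma(\hat s,\mu)\lesssim h^2$ with the required probability. Lemma 2.4(A) then supplies $\lambda$ with $W(\mu,\lambda)\lesssim\varepsilon$ and $H(\lambda,\hat s)\lesssim h$. So $\ell(\theta(\hat s),\theta(\mu))\le\omega(C\varepsilon,Ch)$. ∎

*Proof of Theorem 3.3(A).* Let $h>h_\sigma(an/8)$, and let $S\subset\mathcal P$ be maximal with pairwise $\Delta_\sigma>h^2$. Then $\Delta_\sigma(\mu,S)\le h^2$ on $\mathcal P$.

For $\mu_0\in\mathcal P$, call $\{\mu\in\mathcal P:\Delta_\sigma(\mu,\mu_0)\le t^2\}$ a $t$-ball. By maximal packing, each $2t$-ball is covered by at most $e^{D_\sigma(t)}$ $t$-balls. Each $2h$-ball contains at most $e^{D_\sigma(h)}$ points of $S$. Hence the logarithm of the number of points of $S$ in a $2^kh$-ball is at most
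$$
\sum_{j=0}^{k-1}D_\sigma(2^jh)\le\frac{an}8\cdot\frac{4^kh^2}3.
$$
For $u\ge h^2$, choose $k\ge1$ with $4^{k-1}h^2\le u<4^kh^2$. The bound is then at most $anu/6$. So $S$ is sparse, and it is finite because $\Delta_\sigma\le1$. Apply (8) and let $h$ decrease to $h_\sigma(an/8)$. ∎

### 3.2 Matching Lower Bounds

*Proof of the lower bounds in Theorem 3.2.* Let $t<\omega(\varepsilon,h)/2$, and take $\mu,\nu,\lambda$ as in (7) with $\ell(\theta(\mu),\theta(\nu))>2t$. The law $\lambda^n$ is an IC of $\mu$, and $\nu^n$ is an IC of $\nu$. By the two-point bound, every estimator has error above $t$ with probability at least $\frac14e^{-2nh^2}$ in one of these cases. This exceeds $e^{-4nh^2}$ because $nh^2\ge1$. With $1/(2\sqrt n)$ in place of $h$, it exceeds $1/10$. ∎

For the other lower bounds, we use Fano's inequality in the following form.

**Lemma 3.5.** *Let $M\ge2$. If $n\,\mathrm{KL}(\nu_j\|\nu_0)\le\frac25\log M$ for $j=1,\dots,M$, then every test among $\nu_1^n,\dots,\nu_M^n$ has average error at least $1/10$.*

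*Proof.* Let $q$ be the average success probability, and let $b(q)$ be the binary entropy. Data processing gives $q\log M-b(q)\le\frac25\log M$. If $q\ge0.9$, then $b(q)\le0.47\log2$, so the left side is at least $0.43\log M$. This is a contradiction. ∎

*Proof of Theorem 3.3(B) and (C).* Write $h_*=h_\sigma(m)$, and assume $h_*>0$. Choose $h\in[h_*/2,h_*]$ with $D_\sigma(h)>mh^2$. Take a corresponding family $\mu_0,\dots,\mu_M$ with $\log M>mh^2$, so that $M\ge2$. By Lemma 2.4, for $C$ large there are $\lambda_j$ with
$$
W(\mu_j,\lambda_j)\le(10h^2)^{1/r}\sigma\le\varepsilon/4,\qquad H^2(\lambda_j,\mu_0)\le60h^2.
$$
We turn the $\lambda_j$ into feasible contaminations $\nu_j$ that satisfy Lemma 3.5. This suffices. Indeed, round an estimator to the nearest $\mu_j$. By Lemma 2.4(B), its loss is $\gtrsim h^2$ whenever the rounding is wrong.

**Without outliers.** Let $\Pi$ send each point to the nearest of the $N$ centers. For $x$ in the union of the balls, $\rho(x,\Pi y)\le2\rho(x,y)+\varepsilon/2$. Thus $\nu_j=\Pi_\#\lambda_j$ has $W(\mu_j,\nu_j)\le\varepsilon$.

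Let $\nu_0$ be the mixture of $\Pi_\#\mu_0$ and the uniform law on the centers, with weight $w=w_0/(nN)^2$ on the latter. Then $H^2(\nu_j,\nu_0)\lesssim h^2+w$ and $d\nu_j/d\nu_0\le N/w$. Moreover,
$$
nw\big(2+\log(N/w)\big)\le w_0\big(5+\log(1/w_0)\big).
$$
For a small absolute constant $w_0$, (2) therefore gives
$$
n\,\mathrm{KL}(\nu_j\|\nu_0)\le C'nh^2\log(2nN)+\tfrac15\log2,
$$
where $C'$ is absolute. For $C\ge5C'$, this is at most $\frac25\log M$.

**With outliers.** Let $A_j$ be the set where the density of $\lambda_j$ exceeds four times that of $\mu_0$, with respect to a common dominating measure. Then $\lambda_j(A_j)\le4H^2(\lambda_j,\mu_0)\le240h^2\le\eta$.

Replace each point falling in $A_j$ by a fresh draw from $\mu_0$. The resulting law $\nu_j$ is feasible, and it satisfies $\nu_j\le5\mu_0$ and $H^2(\nu_j,\mu_0)\lesssim h^2$. By (2), $n\,\mathrm{KL}(\nu_j\|\mu_0)\lesssim nh^2$. This is at most $\frac25\log M$ for $C$ large. ∎

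## 4 Linear Regression with Poorly Conditioned Features

Let $P_\theta$ be the law of $(X,Y)\in\mathbb R^{p+1}$, where
$$
X\sim\mathcal N(0,\Sigma),\qquad Y=X^\top\theta+E,\qquad\|\theta\|_2\le1,
$$
and $E\sim\mathcal N(0,1)$ is independent of $X$. The covariance $\Sigma$ is known, with eigenvalues $1\ge s_1^2\ge\dots\ge s_p^2>0$. We set $s_{p+1}=0$. The adversary moves both features and outcomes, and $\rho$ is Euclidean. The loss is the prediction error $\|\hat\theta-\theta\|_\Sigma=\|\Sigma^{1/2}(\hat\theta-\theta)\|_2$. Define
$$
\psi_n=\min_{0\le k\le p}\Big(\sqrt{k/n}+s_{k+1}\Big),\qquad m(\varepsilon)=\max_{1\le j\le p}\min\{s_j,\varepsilon/s_j\}.
$$

**Theorem 4.1 (Regression with any spectrum).** *For all $n$, $p$, $\Sigma$ and $\varepsilon$, with constants depending only on $r$,*
$$
\mathcal M_I(\varepsilon)\asymp\mathcal M_J(\varepsilon)\asymp\psi_n+m(\varepsilon).
$$

For $\Sigma=I_p$, the rate is $\min\{1,\sqrt{p/n}+\varepsilon\}$. This extends the rate of [19] to JC and to all $r$. In general $m(\varepsilon)\le\sqrt\varepsilon$, with equality when $\varepsilon$ is an eigenvalue of $\Sigma$. So the minimax risk stays bounded as $s_p\to0$, unlike the bounds for the least squares coefficients in [7]. The contamination in the lower bound leaks a small amount of the outcome noise into one weak feature.

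*Proof.* We work in the eigenbasis of $\Sigma$, and use $H^2(P_\theta,P_{\theta'})\le\mathrm{KL}(P_\theta\|P_{\theta'})=\|\theta-\theta'\|_\Sigma^2/2$.

**The joint modulus.** We first show that for all $\varepsilon',h>0$,
$$
\omega(\varepsilon',h)\lesssim h+m(\varepsilon'). \tag{9}
$$
Let $W(P_\theta,\lambda)\le\varepsilon'$ and $H(\lambda,P_{\theta'})\le h$. Write $\theta-\theta'=u_1+u_2$, where $u_1$ contains the coordinates with $s_j^2\ge\varepsilon'$. Then $\|u_2\|_\Sigma\le2m(\varepsilon')$.

Suppose that $t=\|u_1\|_\Sigma>0$. Let $s_*$ be the smallest $s_j$ with $s_j^2\ge\varepsilon'$, so that $\varepsilon'/s_*\le m(\varepsilon')$. The function
$$
\phi(x,y)=\sin(u_1^\top x/t)\,\sin(y-x^\top\theta')
$$
is $3/s_*$-Lipschitz, and it has mean zero under $P_{\theta'}$. Under $P_\theta$, its two arguments are centered and jointly Gaussian, with variances $1$ and $V\le5$ and covariance $t$. Hence
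$$
P_\theta(\phi)=e^{-(1+V)/2}\sinh t\ge e^{-3}t.
$$
Passing through $\lambda$ gives $e^{-3}t\le3\varepsilon'/s_*+2h$, which proves (9).

**Upper bound.** Let $\delta=\psi_n+m(\varepsilon)$, and let $k$ attain $\psi_n$. If $k=0$, use $\hat\theta=0$. Otherwise $n\delta^2\ge k\ge1$, and we set $\sigma^r=\varepsilon^r/\delta^2$. Since $m(t\varepsilon)\le t\,m(\varepsilon)$ for $t\ge1$, Lemma 2.4 and (9) give
$$
\|\theta-\theta'\|_\Sigma\lesssim\delta+\Delta_\sigma(P_\theta,P_{\theta'})/\delta. \tag{10}
$$
Among the parameters supported on the first $k$ coordinates, take a maximal $\delta$-separated set for $\|\cdot\|_\Sigma$. Let $S$ be the corresponding laws. Every parameter is within $2\delta$ of this set, so $\Delta_\sigma(P_\theta,S)\le2\delta^2$.

By (10) and a volume comparison, for $t\ge1$ at most $(Ct)^k\le e^{n\delta^2\log(Ct)}$ points of $S$ lie within $\Delta_\sigma\le t\delta^2$ of a given one. Thus $S$ is $(\sigma,C'\delta)$-sparse for $C'$ large. Now (8) gives $\mathbb E\Delta_\sigma(\hat s,P_\theta)\lesssim\delta^2$, and (10) gives a risk $\lesssim\delta$.

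**Lower bound from sampling.** Let $k$ be the largest index with $s_k^2\ge k/n$. If there is none, then $\psi_n\le s_1<n^{-1/2}$, and the two-point bound for $\theta\in\{0,e_1\}$ applies.

Otherwise $\psi_n\lesssim\sqrt{k/n}$. The parameter set contains a centered $k$-dimensional $\|\cdot\|_\Sigma$-ball of radius $\frac12\sqrt{k/n}$. This ball contains $2^k$ points separated by half its radius. Each has $n\,\mathrm{KL}(P_\theta\|P_0)\le k/8$, so Lemma 3.5 gives $\mathcal M_I\gtrsim\psi_n$.

**Lower bound from contamination.** Fix $j$. Let $t=\gamma\min\{s_j,\varepsilon/s_j\}$ for a small constant $\gamma$, and let $\theta=(t/s_j)e_j$. With independent standard normals $\xi,E$, the pair $(X_j,Y)$ can be represented under $P_0$ and $P_\theta$, respectively, as
$$
(s_j\xi,\ E)\qquad\text{and}\qquad\Big(s_j\frac{\xi+tE}{\sqrt{1+t^2}},\ \sqrt{1+t^2}\,E\Big).
$$
Under both laws the other features are independent of this pair, and we leave them fixed. Hence $W(P_0,P_\theta)\lesssim s_jt+t^2\le2\gamma\varepsilon$. For small $\gamma$, the law $P_\theta^n$ is therefore an IC of $P_0$, and $\mathcal M_I\ge t/2$. ∎

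## 5 Convex Support Estimation

Fix $p\ge2$, and let $B$ be the Euclidean unit ball of $\mathbb R^p$. Let $\mathcal K$ be the class of convex bodies $K$ with $\frac12B\subset K\subset2B$. The clean law $\mu_K$ is uniform on an unknown $K\in\mathcal K$, and $\rho$ is Euclidean. The loss is $\ell(K,L)=|K\setminus L|+|L\setminus K|$, where $|\cdot|$ denotes volume. Without contamination, the rate is $n^{-2/(p+1)}$ [20].

**Theorem 5.1 (Three regimes).** *For all $n\ge1$ and $\varepsilon\in(0,1]$,*
$$
\mathcal M_I(\varepsilon)\asymp\mathcal M_J(\varepsilon)\asymp
n^{-\frac2{p+1}}\ \vee\ \Big(\frac{\varepsilon^r}n\Big)^{\frac2{2r+p+3}}\ \vee\ \varepsilon^{\frac{2r}{2r+1}}. \tag{11}
$$
*Moreover, $\omega(\varepsilon,0)\asymp\varepsilon^{2r/(2r+1)}$.*

The first and last terms are those in (1). The middle term dominates both when
$$
n^{-\frac{2(r+1)}{r(p+1)}}\ll\varepsilon\ll n^{-\frac{2r+1}{r(p+2)}},
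$$
and this range is nonempty for every $p$ and $r$. For example, let $p=r=2$ and $\varepsilon=n^{-5/6}$. The clean risk and the population modulus are both of order $n^{-2/3}$, while the minimax risk is of order $n^{-16/27}$.

**Least favorable perturbations.** The clean rate is fast because the density jumps at the boundary. The adversary moves this jump to a common location, and spreads the missing mass over a layer of width $b$. A discrepancy $\delta$ then costs $\delta^rb$ in transport and leaves a squared Hellinger distance of $\delta^2/b$. The three regimes correspond to $b\asymp\delta$, to $\delta\ll b\ll\sqrt\delta$, and to $b\asymp\sqrt\delta$. In the last one, the remaining discrepancy can be removed by moving mass along the boundary.

In the proofs, we write $x=v^{1/p}\xi$ with $v>0$ and $\xi$ on the unit sphere. Lebesgue measure is then $p^{-1}dv\,d\xi$. The gauge $N_K$ of $K\in\mathcal K$ is convex, positively homogeneous and $2$-Lipschitz. We have $K=\{v\le R_K(\xi)\}$, where $R_K=N_K^{-p}\in[2^{-p},2^p]$ on the sphere.

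**Lemma 5.2 (Boundary layer).** *Let $K,L\in\mathcal K$ and $\|R_K-R_L\|_\infty\le\delta\le b\le1$. There is a law $\lambda$ with*
$$
W(\mu_K,\lambda)^r\lesssim\delta^rb,\qquad\chi^2(\lambda\|\mu_L)\lesssim\delta^2/b.
$$

*Proof.* If $\delta>2^{-p-2}$, take $\lambda=\mu_L$. Otherwise let $b'=\min\{2b,2^{-p-1}\}$, so that $b'\ge2\delta$ and $b'\asymp b$.

On each ray, fix the points with $v\le R_L-b'$, and map $[R_L-b',R_K]$ affinely onto $[R_L-b',R_L]$. This moves mass $O(b)$ by distances $O(\delta)$. The image $\lambda$ of $\mu_K$ satisfies
$$
\frac{d\lambda}{d\mu_L}=\frac{|L|}{|K|}\Big(1+\frac{R_K-R_L}{b'}\mathbf 1\{v>R_L-b'\}\Big).
$$
Since $|L|/|K|=1+O(\delta)$, we get $\chi^2(\lambda\|\mu_L)\lesssim\delta^2+b(\delta/b)^2$. ∎

### 5.1 Upper Bound

The main step is to bound the joint modulus.

**Lemma 5.3.** *For all $\varepsilon,h>0$,*
$$
\omega(\varepsilon,h)\lesssim h^2+(\varepsilon^rh^2)^{\frac1{r+2}}+\varepsilon^{\frac{2r}{2r+1}}.
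$$

*Proof.* Let $W(\mu_K,\lambda)\le\varepsilon$ and $H(\lambda,\mu_L)\le h$. Let $F$ be the symmetric difference of $K$ and $L$, and assume $d=|F|>0$.

**A smooth sign for the discrepancy.** Fix $\tau\in(0,1/4]$. Let $w\ge0$ be a fixed smooth, compactly supported function equal to one on $2B$, and put $U=w(N_L-N_K)$. The Hessian of a convex $2$-Lipschitz function is a measure whose mass on a given compact set is bounded by a constant. So $D^2U$ has total mass $O(1)$.

For an even, nonnegative mollifier $k_\tau$ of width $\tau$, it follows that $\|U-k_\tau*U\|_1\lesssim\tau^2$. The function $\tilde q=k_\tau*\operatorname{sign}(k_\tau*U)$ is bounded by one and is $O(1/\tau)$-Lipschitz. Also,
$$
\int(|U|-\tilde qU)=\|U\|_1-\|k_\tau*U\|_1\lesssim\tau^2.
$$
The integrand is nonnegative. Hence its integral over the sphere of some radius $t\in[1,2]$ is $O(\tau^2)$.

Set $q(x)=\tilde q(tx/\|x\|_2)$. The functions $U(t\xi)$ and $R_K(\xi)-R_L(\xi)$ have the same sign and comparable size. Therefore
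$$
\int_{K\setminus L}(1-q)+\int_{L\setminus K}(1+q)\lesssim\tau^2. \tag{12}
$$

**A test function.** For $0<b\le\tau$, let $\phi(x)=q(x)\big(1-\operatorname{dist}(x,F)/b\big)_+$. It vanishes on $\frac14B$, is bounded by one, and is $O(1/b)$-Lipschitz.

The $2b$-neighborhoods of $\partial K$ and $\partial L$ have volume $O(b)$, by convexity. On $K\cap L$, the densities of $\mu_K$ and $\mu_L$ differ by $O(d)$, and $\phi$ vanishes outside those neighborhoods. With (12), this gives
$$
\mu_K(\phi)-\mu_L(\phi)\ge d/|2B|-C\tau^2-Cdb.
$$
Take $\tau=\gamma\sqrt d$ for a small constant $\gamma$. Since $d\le|2B|$, the right side is then $\gtrsim d$. From now on we restrict $b$ to the nonempty interval $I=[\gamma d/\sqrt{|2B|},\ \gamma\sqrt d]$. The $2b$-neighborhood $F'$ of $F$ then has volume $O(b)$.

**Passing through $\lambda$.** For an optimal coupling $(X,X')$ of $\mu_K$ and $\lambda$,
$$
|\phi(X)-\phi(X')|\lesssim b^{-1}\|X-X'\|_2\,\mathbf 1\{X\in F'\}+\mathbf 1\{\|X-X'\|_2>b\}.
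$$
We bound the expectation by Hölder's and Markov's inequalities. We bound $|\lambda(\phi)-\mu_L(\phi)|$ by (3), using $\mu_L(\phi^2)\lesssim b$. The result is
$$
d\lesssim\varepsilon b^{-1/r}+(\varepsilon/b)^r+h\sqrt b+h^2.
$$
If the second term is the largest, then $d^r\lesssim db^{r-1}\lesssim\varepsilon^r/b$. If the fourth is the largest, then $d\lesssim h\sqrt d\lesssim h\sqrt b$. So in all cases
$$
d\lesssim\varepsilon b^{-1/r}+h\sqrt b\qquad\text{for every }b\in I.
$$

**Choosing the layer.** The two terms agree at $b_*=(\varepsilon/h)^{2r/(r+2)}$. If $b_*\in I$, then $d\lesssim(\varepsilon^rh^2)^{1/(r+2)}$. If $b_*$ is to the left of $I$, the left endpoint gives $d\lesssim h\sqrt d$, so $d\lesssim h^2$. If $b_*$ is to the right of $I$, the right endpoint gives $d\lesssim\varepsilon d^{-1/(2r)}$, so $d\lesssim\varepsilon^{2r/(2r+1)}$. ∎

*Proof of the upper bounds in Theorem 5.1.* Letting $h\to0$ in Lemma 5.3 gives the bound on $\omega(\varepsilon,0)$.

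Let $\delta\le1$ be the right side of (11), and define
$$
b=\max\{\delta,(\varepsilon/\delta)^r\},\qquad h^2=\delta^2/b,\qquad\varepsilon_1^r=\delta^rb,\qquad\sigma^r=\varepsilon_1^r/h^2.
$$
Then $\varepsilon_1\ge\varepsilon$. The first two terms of (11) give $nh^2\ge\delta^{-(p-1)/2}\ge1$. The third gives $b\le\sqrt\delta$.

By Bronshtein's theorem [6], the convex subsets of $2B$ have Hausdorff entropy $O(\delta^{-(p-1)/2})$ at scale $\delta$. On $\mathcal K$, the distance $\|R_K-R_L\|_\infty$ is at most a constant times the Hausdorff distance. So $\mathcal K$ has a $\delta$-cover in this distance whose laws form a set $S$ with $\log\#S\lesssim nh^2$.

The set $S$ is $(\sigma,Ch)$-sparse. By Lemma 5.2 and (6), $\Delta_\sigma(\mu_K,S)\lesssim h^2$. Hence (8) gives an estimator $\hat K\in\mathcal K$ with $\mathbb E\Delta_\sigma(\mu_{\hat K},\mu_K)\lesssim h^2$.

Put $t=1+\Delta_\sigma(\mu_{\hat K},\mu_K)/h^2$. Lemmas 2.4 and 5.3 give
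$$
\ell(\hat K,K)\lesssim t\Big\{h^2+(\varepsilon_1^rh^2)^{\frac1{r+2}}+\varepsilon_1^{\frac{2r}{2r+1}}\Big\}\le3t\delta,
$$
because $h^2\le\delta$, $\varepsilon_1^rh^2=\delta^{r+2}$ and $\varepsilon_1^r\le\delta^{r+1/2}$. Since $\mathbb Et\lesssim1$, the risk is $\lesssim\delta$. ∎

### 5.2 A Matching Lower Bound

Let $\delta_*$ be the right side of (11), and let $\delta=\gamma\delta_*$ for a small constant $\gamma$.

We start from the usual packing. The ball $B$ has $\asymp\delta^{-(p-1)/2}$ disjoint caps of height $\delta/p$, each of volume $\asymp\delta^{(p+1)/2}$. Remove subsets of these caps according to a Varshamov–Gilbert code [24, Lemma 2.9]. This gives $K_1,\dots,K_M\in\mathcal K$, all contained in $B$, with
$$
\|R_{K_j}-1\|_\infty\le\delta,\qquad\ell(K_i,K_j)\gtrsim\delta\quad(i\ne j),\qquad\log M\gtrsim\delta^{-(p-1)/2}.
$$
We distinguish cases according to the largest term in (11).

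**The first term.** Use no contamination. Then
$$
n\,\mathrm{KL}(\mu_{K_j}\|\mu_B)=n\log(|B|/|K_j|)\lesssim n\delta=\gamma^{(p+1)/2}\delta^{-(p-1)/2}.
$$
For small $\gamma$, Lemma 3.5 gives $\mathcal M_I\gtrsim\delta$.

**The second term.** Let $b=(\varepsilon/\delta_*)^r=n\delta_*^{(p+3)/2}$. Since $\delta_*$ dominates the first and third terms, $\delta_*\le b\le\sqrt{\delta_*}$. Lemma 5.2 with $L=B$ gives $\lambda_j$ with
$$
W(\mu_{K_j},\lambda_j)\lesssim\gamma\varepsilon,\qquad n\,\mathrm{KL}(\lambda_j\|\mu_B)\lesssim n\delta^2/b\le\gamma^2\delta^{-(p-1)/2}.
$$
For small $\gamma$, the $\lambda_j$ are feasible, and Lemma 3.5 again gives $\mathcal M_I\gtrsim\delta$.

**The third term.** Let $\vartheta$ be the polar angle of $(\xi_1,\xi_2)$. Let $w(\xi)\in[0,1]$ be a smooth function of $\xi_1^2+\xi_2^2$ that vanishes below $1/2$ and equals one above $3/4$. Put
$$
k=\lceil\varepsilon^{-r/(2r+1)}\rceil,\qquad g(\xi)=\gamma k^{-2}w(\xi)\cos(k\vartheta),\qquad K=\{v\le1+g(\xi)\}.
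$$
The $C^2$ norm of $g$ is $O(\gamma)$. For small $\gamma$, the squared gauge of $K$ therefore has a positive definite Hessian away from zero, so $K\in\mathcal K$. Also $|K|=|B|$ and $\ell(K,B)\gtrsim\gamma k^{-2}$.

We transport $\mu_K$ to $\mu_B$ in two steps. First, with $b=1/(2k)$, map $[1-b,1+g]$ affinely onto $[1-b,1]$ on each ray. Relative to $\mu_B$, the result has density $1+g/b$ on this layer and one inside it. Second, within the layer apply
$$
\vartheta\mapsto\vartheta+\gamma k^{-3}b^{-1}w(\xi)\sin(k\vartheta).
$$
Its derivative is $1+g/b>0$, so it makes the density uniform.

Both steps move mass $O(1/k)$ by distances $O(\gamma k^{-2})$. Hence $W(\mu_K,\mu_B)^r\lesssim\gamma^rk^{-2r-1}\le\gamma^r\varepsilon^r$. For small $\gamma$, we conclude that
$$
2\mathcal M_I(\varepsilon)\ge\omega(\varepsilon,0)\ge\ell(K,B)\gtrsim\varepsilon^{2r/(2r+1)}.
$$
This holds for every $\varepsilon\in(0,1]$, and it completes the proof of Theorem 5.1. ∎

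## 6 Discussion

We have extended the theory of Le Cam and Birgé to independent and joint Wasserstein contamination. To apply it to a new model, one bounds the entropy of the clean model and proves a deterministic inequality for $\omega(\varepsilon,h)$. In regression this modulus splits into two terms, and the rule (1) holds. In support estimation it has a cross term, and no estimator attains (1).

Several questions remain. Our estimators search over large nets, and we do not claim that they can be computed efficiently. They use the value of $\varepsilon$, and in regression also $\Sigma$. For a scalar functional of an infinite-dimensional model, Theorem 3.2 is sharp at high confidence but can be loose at fixed confidence, as is already the case for clean data. The order $r=\infty$ is not covered.

## Appendix A: Proofs

### A.1 Relation to the Hellinger–Kantorovich Metric

This comparison is not used in the other proofs. Let $r=2$. By [18], the formula
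$$
\mathrm{HK}^2(\mu,\nu)=\min_\Gamma\Big\{\mathrm{KL}(\Gamma_1\|\mu)+\mathrm{KL}(\Gamma_2\|\nu)-\int\log\cos^2\Big(\frac\rho\sigma\wedge\frac\pi2\Big)d\Gamma\Big\}
$$
defines a metric with $\mathrm{HK}\le H$ and $\mathrm{HK}\le W/\sigma$. Here $\Gamma$ ranges over finite measures with marginals $\Gamma_1,\Gamma_2$, and $\mathrm{KL}$ has the integrand $s\log s-s+1$. Lemma 2.4(A) and the triangle inequality give $\mathrm{HK}^2\lesssim\Delta_\sigma$.

Conversely, $\Delta_\sigma\le4\,\mathrm{HK}^2$. This is clear if $\mathrm{HK}\ge1/2$. Otherwise, let $\Gamma$ be optimal, with total mass $m$. Since $H^2\le\mathrm{KL}$ also holds for finite measures, $|1-\sqrt m|\le H(\Gamma_1,\mu)\le1/2$. Thus $m\ge1/4$ and $H(\Gamma_1/m,\mu)\le2H(\Gamma_1,\mu)$, and likewise for the second marginal. The cost in the display dominates $c$. Using the marginals of $\Gamma/m$ in (5) proves the claim.

### A.2 Proof of Corollary 2.3

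Write $d_i=\Delta_1(\mu_i,\nu_i)$.

**(A)** Apply Lemma 2.4 with $t=d_i+2^{-i}$. We obtain $\lambda_i$ with $\sum_iW(\mu_i,\lambda_i)^r<\infty$ and $\sum_iH^2(\lambda_i,\nu_i)<\infty$. By the first sum, coordinatewise optimal couplings give $\tilde X\sim\bigotimes_i\lambda_i$ with $\sum_i\rho(X_i,\tilde X_i)^r<\infty$ almost surely.

By the second sum, $\mathrm{TV}(\bigotimes_{i\ge k}\lambda_i,\bigotimes_{i\ge k}\nu_i)\to0$ as $k\to\infty$. Goldstein's theorem [12] states that two random sequences in a Polish space whose tails converge to each other in total variation can be coupled to agree eventually, almost surely. Apply it to $\tilde X$ and $Y$, and glue the two couplings.

**(B)** Let $f_i,g_i,\varphi_i$ be the functions of Section 2.2 for $(\mu_i,\nu_i)$, taken to be zero if $d_i=0$. Choose $n_k$ with $B_k:=\sum_{i\le n_k}d_i\ge k^2$.

Under $\bigotimes_i\mu_i$, the sum $\sum_{i\le n_k}f_i(Z_i)$ has mean $B_k/4$ and variance at most $3B_k$. By Chebyshev's inequality and the Borel–Cantelli lemma, its ratio to $B_k$ tends to $1/4$ almost surely. Since $\varphi_i(z_i)\ge f_i(Z_i)-2^r\rho(Z_i,z_i)^r$, every $z$ in the statement satisfies
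$$
\liminf_kB_k^{-1}\sum_{i\le n_k}\varphi_i(z_i)\ge1/4.
$$
Under $\bigotimes_i\nu_i$, the same argument with $g_i$ shows that this quantity is at most $-1/4$. Its sign is the required test. ∎
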